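# LEAST SLOPES OF INF-COMPACT CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $f$ be an inf-compact closed proper convex function on $\mathbb R^N$ with relatively open domain, and let $r(t)$ be the least norm of a subgradient at the level $\min f+t$. Auslender and Crouzeix proved that $r$ is nondecreasing. We show that a function $r:(0,\infty)\to(0,\infty)$ arises in this way if and only if it is nondecreasing, left-continuous and

$$\int_0^1\Big(\frac{t}{r(t)}\Big)^{(N+1)/2}\,\frac{dt}{t}<\infty .$$

For inf-compact functions we deduce dimension-dependent convergence rates, both for the approximate proximal method with tolerances $n^{-2\beta}$, $0<\beta<1$, and for a class of descent methods. When $N\ge2$ the exponents in these rates are optimal.

## I INTRODUCTION

Throughout, $f$ is a closed proper convex function on $\mathbb R^N$ with finite infimum $m$. It is *inf-compact* if the sets $S(t)=\{x: f(x)\le m+t\}$ are bounded. For $t,\varepsilon>0$ we consider

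$$r_f(t)=\inf\{\|c\| : c\in\partial f(x),\ f(x)\ge m+t\},\tag{1.1}$$

$$E_f(\varepsilon)=\sup\{f(x)-m : c\in\partial f(x),\ \|c\|\le\varepsilon\}.\tag{1.2}$$

These functions are generalized inverses of each other. The second is the worst error that can remain when an algorithm is stopped because a subgradient has norm at most $\varepsilon$.

Auslender and Crouzeix [1] introduced the class $\mathcal F$ of functions whose stationary sequences are minimizing, and its subclass $\mathcal F_1$ of functions with relatively open domain. Inf-compact functions belong to $\mathcal F$. For functions with relatively open domain, they proved that the least norm of a subgradient on $\{f=\lambda\}$ is nondecreasing in $\lambda$ [1, Proposition 2.8]. For such functions one may therefore write $f(x)=m+t$ in (1.1). They also proved that such a function is in $\mathcal F$ exactly when $r_f>0$ [1, Theorem 2.2].

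We ask whether anything more is true. Which functions are of the form $r_f$?

Without compactness there is no further restriction on the size of $r_f$. Indeed, let $\rho$ be positive, nondecreasing and left-continuous. Take the inverse of $t\mapsto\int_1^t ds/\rho(s)$, extended if necessary by $0$ on the left and by $+\infty$ on the right. This is a function of one variable in $\mathcal F_1$ with $r_f=\rho$.

For inf-compact $f$ the situation is different. The semismoothness of convex functions (Mifflin [9]), applied to $f^*$, gives $t/r_f(t)\to0$ as $t\to0$. When $N=1$, the function $1/r_f$ is even integrable at $0$. Bolte, Daniilidis, Ley and Mazet [2] identified this integrability with the Kurdyka–Łojasiewicz inequality, proved it under a growth condition, and showed that it can fail in the plane. Further counterexamples are due to Bolte and Pauwels [3]. We know of no published result that locates the true restriction between these two properties.

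In section II we determine it. Set

$$p=\frac{N+1}{2},\qquad J_\rho(\lambda)=\Big(p\int_0^\lambda\Big(\frac t{\rho(t)}\Big)^p\frac{dt}t\Big)^{1/p}.\tag{1.3}$$

A function $\rho:(0,\infty)\to(0,\infty)$ equals $r_f$ for some inf-compact $f\in\mathcal F_1$ if and only if it is nondecreasing, left-continuous and $J_\rho$ is finite. For example, $t\log^\alpha(1/t)$ occurs for small $t$ exactly when $\alpha>2/(N+1)$. Moreover, $J_\rho(\lambda)$ is the smallest possible diameter of $S(\lambda)$, up to factors that do not depend on $N$.

In section III we apply this to algorithms on inf-compact functions. We obtain a rate for the approximate proximal method of [1] with tolerances $n^{-2\beta}$, $0<\beta<1$. We then describe the possible rates for a class of descent methods.

Some ingredients are classical. Adding a ball to a convex body in order to exploit curvature goes back to Dudley [5] and to Bronshtein and Ivanov [4]. Cutting at a farthest point is a standard step in adaptive polyhedral approximation (Kamenev [7]). The concavity of the support function of $S(t)$ with respect to $t$ is the main tool of [1]. The example in Theorem 3.1 sweeps the sphere in successive rounds, as the counterexample of [2] sweeps the circle.

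We write $B$ for the closed Euclidean unit ball, $\omega_N$ for its volume (with $\omega_0=1$), and $\square$ for inf-convolution. Standard convex analysis is used as in [10].

## II CHARACTERIZATION OF THE LEAST SLOPE

A cap of height $\delta\le R$ in a ball of radius $R$ has volume $\omega_{N-1}\int_0^\delta(2Rh-h^2)^{p-1}dh$. Hence

$$\frac{\omega_{N-1}}pR^{p-1}\delta^p\le\operatorname{vol}(\text{cap})\le\frac{\omega_{N-1}}p(2R)^{p-1}\delta^p,\qquad \frac{\omega_{N-1}}p\le\frac{\omega_N}2\le\omega_{N-1}.\tag{2.1}$$

We also have $(J_\rho(\lambda)/\lambda)^p=p\int_0^1s^{p-1}\rho(s\lambda)^{-p}ds$. So, if $\rho$ is nondecreasing,

$$J_\rho(\lambda)/\lambda\ \text{ is nonincreasing and at least }1/\rho(\lambda).\tag{2.2}$$

**Proposition 2.1** If $f$ is inf-compact, then $J_{r_f}(\lambda)\le17\operatorname{diam}S(\lambda)$ for all $\lambda>0$.

**Proof** Set $D=\operatorname{diam}S(\lambda)$ and

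$$V(t)=\operatorname{vol}(S(t)+DB),\qquad F(u,t)=\max\{\langle u,y\rangle:y\in S(t)\}.$$

The function $F(u,\cdot)$ is concave.

Let $0<t\le\lambda$, and let $c\in\partial f(x)$ with $s=f(x)-m\ge t$. Then $c\ne0$, and we put $u=c/\|c\|$. The subgradient inequality gives $F(u,s)-F(u,t/2)\ge(s-t/2)/\|c\|$. By concavity,

$$D\ge F(u,t)-F(u,t/2)\ge\delta:=\frac t{2\|c\|}.$$

If $D=0$, no such pair $(x,c)$ exists and $r_f=+\infty$. We may thus suppose $D>0$.

Take $z\in S(t)$ with $\langle u,z\rangle=F(u,t)$. The cap $\{y\in z+DB:\langle u,y-z\rangle>D-\delta\}$ lies in $S(t)+DB$ and does not meet $S(t/2)+DB$. Using (2.1) and taking the supremum over $(x,c)$, we get

$$V(t)-V(t/2)\ge\frac{\omega_{N-1}}pD^{p-1}\Big(\frac t{2r_f(t)}\Big)^p .$$

On the other hand, since $N=2p-1$,

$$\int_0^\lambda\big(V(t)-V(t/2)\big)\frac{dt}t\le\int_{\lambda/2}^\lambda V(t)\frac{dt}t\le\omega_N(2D)^N\le4^p\omega_{N-1}D^{2p-1}.$$

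Therefore $J_{r_f}(\lambda)\le8p^{2/p}D\le8e^{2/e}D\le17D$. □

For the converse we must place many caps of prescribed heights, while limiting the speed at which their distance from the origin decreases.

**Lemma 2.2** Let $H$ be a closed half-space whose boundary contains $0$. Let $T_k>0$, $d_k>0$ and $\delta_k\ge0$ satisfy, for all $k\ge0$,

$$0\le T_k-T_{k+1}\le d_k,\qquad\sum_{j\ge k}\delta_j^p\le(T_k/32)^p.$$

Then there are unit vectors $u_k\in H$ and numbers $R_k$ such that

a) $T_k/2\le R_k\le T_k$ and $R_k-R_{k+1}\le d_k$;

b) for $k<j$, either $R_j\langle u_k,u_j\rangle\le R_k-\delta_k$ or $R_j=R_k-(d_k+\dots+d_{j-1})$.

**Proof** Suppose that $u_k$ and $R_k$ have been constructed for $k<j$. For these indices, $R_k-\delta_k\ge T_k/4>0$. Let $w$ be a point of greatest norm in

$$K_j=\{x\in H:\ \|x\|\le T_j,\ \langle u_k,x\rangle\le R_k-\delta_k\ \text{ for all }k<j\}.$$

If $j=0$ or $\|w\|\ge R_{j-1}-d_{j-1}$, set $R_j=\|w\|$ and $u_j=w/\|w\|$. Otherwise set $R_j=R_{j-1}-d_{j-1}$ and $u_j=u_{j-1}$. In both cases $0<\|w\|\le R_j\le T_j$, so that $K_j\subset R_jB$. Also $R_{j-1}-R_j\le d_{j-1}$ when $j\ge1$.

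In the first case, the first alternative of b) holds for all $k<j$. In the second case, the second alternative holds for $k=j-1$. For $k<j-1$, whichever alternative holds for the pair $(k,j-1)$ then holds for $(k,j)$.

It remains to prove that $\|w\|\ge T_j/2$. Let $x\in H$ with $\|w\|<\|x\|\le T_j$. There is a first $k<j$ with $\langle u_k,x\rangle>R_k-\delta_k$. Then $x\in K_k\subset R_kB$, so $x$ lies in the cap of $R_kB$ with axis $u_k$ and height $\delta_k$. Furthermore $T_k/4<\|x\|\le T_j$.

The indices $k$ with $T_k\le4T_j$ satisfy $2R_k\le8T_j$, and the sum of their $\delta_k^p$ is at most $(T_j/8)^p$. Comparing volumes by means of (2.1) gives

$$T_j^N-\|w\|^N\le(8T_j)^{p-1}(T_j/8)^p=T_j^N/8 .$$

Hence $\|w\|\ge T_j/2$. □

**Theorem 2.3** For $\rho:(0,\infty)\to(0,\infty)$ the following are equivalent:

1) $\rho=r_f$ for some inf-compact $f\in\mathcal F_1$ on $\mathbb R^N$.

2) $\rho$ is nondecreasing and left-continuous, and $\int_0^1(t/\rho(t))^p\,dt/t<\infty$.

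If 2) holds and $\lambda_0>0$ is given, $f$ can be chosen so that $m=0$, the origin is the only minimizer, and

$$S(\lambda)\subset3072\,J_\rho(\lambda)\,B\qquad(0<\lambda\le\lambda_0).\tag{2.3}$$

This $f$ has a subgradient of norm exactly $\rho(t)$ at some point of each level $t>0$. It is finite everywhere if $\int_1^\infty dt/\rho(t)=\infty$.

**Proof** 1) ⇒ 2). By Proposition 2.1, only left-continuity needs proof. Let $t_n\uparrow t$, and choose $c_n\in\partial f(x_n)$ with $f(x_n)=m+t_n$ and $\|c_n\|\le\rho(t_n)+1/n$. A subsequence of $(x_n,c_n)$ converges to a pair $(x,c)$ with $c\in\partial f(x)$. Since $f$ is continuous on its domain, $f(x)=m+t$. Thus $\rho(t)\le\lim\rho(t_n)$.

2) ⇒ 1). We prescribe the values of the function along a family of radial curves and then take a convex envelope. Write $v=1/\rho$ and $J=J_\rho$.

*a) Discretization.* Set

$$\lambda_k=2^{-k}\lambda_0,\qquad I_k=(\lambda_{k+1},\lambda_k],\qquad d_k=\int_{I_k}v,\qquad\sigma_k=\Big(\sum_{j\ge k}d_j^p\Big)^{1/p}.$$

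Hölder's inequality for the measure $dt/t$ gives $\sigma_k\le J(\lambda_k)$. Since $v$ is nonincreasing,

$$\lambda_kv(\lambda_k)\le2d_k,\qquad\lambda_kv(t)\le4d_{k+1}\quad(t\in I_k).\tag{2.4}$$

Define $T_k=\inf_{j\ge k}(d_k+\dots+d_{j-1}+128\sigma_j)$. Then

$$\sigma_k\le T_k=\min(128\sigma_k,\ d_k+T_{k+1}),$$

so $T_k$ is nonincreasing and tends to $0$.

Call $k$ *light* if $T_k=128\sigma_k$, and *heavy* otherwise. We have

$$\sum_{j\ge k,\ j\text{ light}}d_j^p\le(T_k/128)^p,\qquad\sum_{j\ge k,\ j\text{ heavy}}d_j\le T_k.\tag{2.5}$$

The first sum is at most $\sigma_i^p$, where $i$ is the first light index with $i\ge k$. The second bound holds because $d_j=T_j-T_{j+1}$ for heavy $j$.

Put $\delta_k=4d_{k+1}$ if $k+1$ is light, and $\delta_k=0$ otherwise. Fix a unit vector $u_*$, and apply Lemma 2.2 with $H=\{x:\langle u_*,x\rangle\le0\}$.

*b) The curves.* The functions $a_k(t)=R_k+\int_{\lambda_k}^tv$ are concave on $(0,\lambda_0]$, and $a_k\le a_{k+1}$ by Lemma 2.2 a). Set

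$$z_k(t)=\max(a_k(t),0)\,u_k\qquad(0<t\le\lambda_k).$$

Let $\Lambda$ be the union of the $I_k$ for which $k+1$ is heavy. Let $v_*(t)=\sup\{v(s):s\in\Lambda,\ s\ge t\}$, with $\sup\emptyset=0$. Then $v_*$ is nonincreasing, $v_*\le v$, and $v_*=v$ on $\Lambda$. Set

$$a_*(t)=\int_0^tv_*,\qquad z_*(t)=a_*(t)\,u_*\qquad(0<t\le\lambda_0).$$

Let $t\in I_i$. For $k\le i$ we have $a_k(t)\le a_i(t)\le T_i$. Next, by (2.4), the following holds on $(0,\lambda_i]$:

$$v_*\le v(\lambda_i)+\sum_{k\ge i,\ k+1\text{ heavy}}\frac{4d_{k+1}}{\lambda_k}\mathbf 1_{(0,\lambda_k]} .$$

Hence $a_*(t)\le2d_i+4T_i\le6T_i$. Finally, $T_i\le128J(\lambda_i)\le256J(t)$ by (2.2).

Let $Z$ be the set of all pairs $(z_k(t),t)$ and $(z_*(t),t)$. Each curve has speed at most $v(t)$ at parameter $t$, and we have shown that

$$\|z\|\le1536\,J(t)\qquad\text{for }(z,t)\in Z.\tag{2.6}$$

*c) The function.* With $L=\rho(\lambda_0)$, define

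$$g(c)=\sup_{(z,t)\in Z}\big(\langle c,z\rangle-t\big),\qquad f_0(x)=\max_{\|c\|\le L}\big(\langle c,x\rangle-g(c)\big).$$

By (2.6), $g$ is finite and convex, and $g\ge0=g(0)$. Thus $f_0$ is convex and $L$-Lipschitz, $f_0\ge0=f_0(0)$, and $f_0^*=g$ on $LB$.

Let $0<\lambda\le\lambda_0$ and $\varepsilon=\lambda/(1536J(\lambda))$. By (2.2), $\varepsilon\le L$ and $J(t)\le J(\lambda)(1+t/\lambda)$. Hence $g(c)\le\lambda$ whenever $\|c\|=\varepsilon$, and so $f_0(x)\ge\varepsilon\|x\|-\lambda$. It follows that $f_0$ is inf-compact and satisfies (2.3). Since $J(0+)=0$, its only minimizer is $0$.

*d) No slope is too small.* Let $c\in\partial f_0(x)$ and $f_0(x)=\lambda>0$. We claim that $\|c\|\ge\rho(\min(\lambda,\lambda_0))$.

If not, left-continuity gives $\theta>1$ and $0<\mu<\min(\lambda,\lambda_0)$ with $\theta\|c\|\le\rho(\mu)\le L$. Along each curve, $\langle\theta c,z(t)\rangle-t$ is then nonincreasing for $t\ge\mu$. The supremum defining $g(\theta c)$ may therefore be restricted to $t\le\mu$, which gives

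$$g(\theta c)\le\theta g(c)+(\theta-1)\mu .$$

But $g(c)=\langle c,x\rangle-\lambda$, so

$$g(\theta c)\ge\theta\langle c,x\rangle-\lambda=\theta g(c)+(\theta-1)\lambda .$$

This contradicts $\mu<\lambda$.

*e) The prescribed slope is attained.* Let $\lambda\in I_k$. We look for a unit vector $u$ and a pair $(\bar z,\lambda)\in Z$ such that

$$\langle u,z\rangle\le\ell(t):=\langle u,\bar z\rangle+(t-\lambda)v(\lambda)\qquad\text{for all }(z,t)\in Z.\tag{2.7}$$

If $k+1$ is heavy, take $u=u_*$ and $\bar z=z_*(\lambda)$. By concavity $\ell\ge a_*\ge0$. This gives (2.7), since all the other curves lie in $H$.

If $k+1$ is light, take $u=u_k$ and $\bar z=z_k(\lambda)$. By (2.4),

$$a_k(\lambda)-\lambda v(\lambda)\ge R_k-\lambda_kv(\lambda)\ge R_k-\delta_k>0 .$$

So $\ell$ is tangent to $a_k$ at $\lambda$, and $\ell\ge\max(a_k,R_k-\delta_k)>0$ on $(0,\lambda_0]$. This proves (2.7) on the curve $z_*$, because $\langle u_k,u_*\rangle\le0$. It also proves it on every curve $z_j$ with $a_j\le a_k$. These include all $j\le k$, and all $j>k$ that satisfy the second alternative of Lemma 2.2 b). For the remaining $j$, the curve $z_j$ lies in the segment $[0,R_ju_j]$, on which $\langle u_k,\cdot\rangle\le R_k-\delta_k$. Thus (2.7) holds.

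With $c=\rho(\lambda)u$, inequality (2.7) says that $g(c)=\langle c,\bar z\rangle-\lambda$. Since $g\ge\langle\cdot,\bar z\rangle-\lambda$ everywhere, we obtain $f_0(\bar z)=\lambda$ and $c\in\partial f_0(\bar z)$.

*f) Levels above $\lambda_0$.* Let $\psi(t)=t$ for $t\le\lambda_0$, and $\psi(t)=\lambda_0+L\int_{\lambda_0}^tv$ for $t\ge\lambda_0$. This function is concave and increasing. Let $\kappa$ be its inverse, extended by $+\infty$ if $\psi$ is bounded above, and put $f=\kappa\circ f_0$. Then $f$ is closed, convex and inf-compact, and it satisfies (2.3). Its domain is open, and equals $\mathbb R^N$ if $\int_1^\infty v=\infty$.

At a point where $f(x)=t>0$ we have $\partial f(x)=\partial\kappa(\psi(t))\,\partial f_0(x)$. The least element of $\partial\kappa(\psi(t))$ is $1$ if $t\le\lambda_0$, and $\rho(t)/L$ if $t>\lambda_0$. In the latter case every element of $\partial f_0(x)$ has norm $L$, by d). Together with d) and e), this shows that the least norm of a subgradient at level $t$ is $\rho(t)$, and that it is attained. Since $\rho$ is nondecreasing, $r_f=\rho$. □

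**Remark** The solution set can also be prescribed. If $K$ is nonempty, compact and convex, the inf-convolution of $f$ with the indicator function of $K$ has solution set $K$. It has the same function $r$, because every vector is normal to $K$ at some point.

**Corollary 2.4** If $f$ is inf-compact, then $E_f$ is finite near $0$ and the integral

$$\int_0\Big(\frac{E_f(\varepsilon)}\varepsilon\Big)^p\frac{d\varepsilon}\varepsilon\tag{2.8}$$

converges at $0$. Conversely, let $E:(0,1)\to[0,\infty)$ be nondecreasing and right-continuous, and suppose that the corresponding integral converges at $0$. Then $E=E_f$ on $(0,1)$ for some finite inf-compact convex function $f$ on $\mathbb R^N$.

**Proof** The sets $\{(t,\varepsilon):r_f(t)\le\varepsilon\}$ and $\{(t,\varepsilon):t\le E_f(\varepsilon)\}$ differ by a null set. Integrating $p\,t^{p-1}\varepsilon^{-p-1}$ over their parts with $t\le1$ gives

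$$\int_0^1\Big(\frac t{r_f(t)}\Big)^p\frac{dt}t=\int_0^\infty\Big(\frac{\min(E_f(\varepsilon),1)}\varepsilon\Big)^p\frac{d\varepsilon}\varepsilon.\tag{2.9}$$

The first assertion now follows from Proposition 2.1.

For the converse, let $\rho(t)=\inf\big(\{\varepsilon:E(\varepsilon)\ge t\}\cup\{1\}\big)$. Since $E(0+)=0$, we have $\rho>0$. For $\varepsilon<1$, the inequality $\rho(t)\le\varepsilon$ is equivalent to $t\le E(\varepsilon)$. Hence $\rho$ is nondecreasing and left-continuous, and the computation (2.9) shows that $J_\rho$ is finite. The function given by Theorem 2.3 has $E_f=E$ on $(0,1)$. □

**Remark** Let $g$ be a closed proper convex function that is finite near $0$. Then $g^*$ is inf-compact and

$$E_{g^*}(\varepsilon)=\sup\{g(0)-g(c)+\langle x,c\rangle:\ \|c\|\le\varepsilon,\ x\in\partial g(c)\}.$$

This is the modulus of semismoothness of $g$ at $0$. Corollary 2.4 therefore replaces the classical estimate $o(\varepsilon)$ by an optimal one, valid at every interior point of the domain.

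**Remark** For inf-compact $f$, put $\varphi'(t)=2t^{p-2}\int_{t/2}^tr_f^{-p}$. This continuous function lies between $t^{p-1}r_f(t)^{-p}$ and $t^{p-1}r_f(t/2)^{-p}$. It thus has a primitive with $\varphi(0)=0$, and

$$\varphi'(f(x)-m)\,\|c\|^p\ge(f(x)-m)^{p-1}\qquad(c\in\partial f(x),\ f(x)>m).\tag{2.10}$$

With $1$ in place of $p$, this is the Kurdyka–Łojasiewicz inequality. The next result shows that, for a typical finite function, $p$ cannot be replaced in (2.10) by any $s\in[1,p)$.

**Proposition 2.5** Let $N\ge2$, and let $\mathcal X$ be the space of finite inf-compact convex functions on $\mathbb R^N$, with uniform convergence on compact sets. For all $f$ in a dense $G_\delta$ subset of $\mathcal X$,

$$\Theta_s(f):=\int_0^1\Big(\frac t{r_f(t)}\Big)^s\frac{dt}t=\infty\qquad\text{for every }s\in[1,p).$$

**Proof** The space $\mathcal X$ is open in the completely metrizable space of finite convex functions, so it is a Baire space. Since $t/r_f(t)$ is bounded on $(0,1]$, it suffices to treat a sequence of exponents tending to $p$. We fix one such $s$.

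Let $f_n\to f$ in $\mathcal X$, so that $\min f_n\to m$. Let $c\in\partial f(x)$. The minimizer $x_n$ of $f_n-\langle c,\cdot\rangle+\frac12\|\cdot-x\|^2$ tends to $x$, and $c+x-x_n\in\partial f_n(x_n)$. Hence $\limsup r_{f_n}(t)\le r_f(t+)$. By Fatou's lemma $\Theta_s$ is lower semicontinuous, so $\{\Theta_s=\infty\}$ is a $G_\delta$.

For density, let $h$ be given by Theorem 2.3 with $\rho(t)=t\log^{1/s}(e/t)$ for $t\le1$ and $\rho(t)=1$ for $t\ge1$. For $f\in\mathcal X$, the functions $f_n=f\,\square\,h(n\,\cdot)$ belong to $\mathcal X$, have minimum $m$, and tend to $f$. Every sufficiently small vector $c$ belongs to some $\partial f(x)$. If also $c\in n\,\partial h(ny)$, then $c\in\partial f_n(x+y)$ and $f_n(x+y)-m\ge h(ny)$. Thus $r_{f_n}(t)\le n\rho(t)$ for small $t$, and $\Theta_s(f_n)=\infty$. □

## III RATES OF CLASSICAL ALGORITHMS

In this section sequences are indexed by $n\ge1$, we assume $x_1\in\operatorname{dom}f$, and we write $e_n=f(x_n)-m$.

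### 3.1 Rate of the approximate proximal method

Let $\Phi_n=f+\frac12\|\cdot-x_n\|^2$. The method of [1, section 3.1] accepts any $x_{n+1}$ such that

$$\Phi_n(x_{n+1})\le\min\Phi_n+\varepsilon_n,\qquad\Phi_n(x_{n+1})\le f(x_n).\tag{3.1}$$

It is proved there that $e_n\to0$ if $f\in\mathcal F_1$ and $\varepsilon_n\to0$. We take $\varepsilon_n=n^{-2\beta}$ with $0<\beta<1$, so that the permitted errors $\sqrt{2\varepsilon_n}$ in the iterates are not summable.

**Theorem 3.1** Let $0<\beta<1$ and $\varepsilon_n=n^{-2\beta}$.

a) If $f$ is inf-compact and (3.1) holds, then $\sum_n(n^\beta e_n)^p/n<\infty$.

b) If $N\ge2$, there are a finite inf-compact convex function and a sequence satisfying (3.1) such that $\sum_n(n^\beta e_n)^s/n=\infty$ for all $0<s<p$.

**Proof** a) Let $y_n$ minimize $\Phi_n$, and put $c_n=x_n-y_n\in\partial f(y_n)$. The sequence $e_n$ is nonincreasing, and

$$f(x_{n+1})\le f(y_n)+\tfrac12\|c_n\|^2+\varepsilon_n\le f(x_n)-\tfrac12\|c_n\|^2+\varepsilon_n.$$

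Summing over $M\le n<2M$, we find such an $n$ with $\|c_n\|^2\le\gamma_M^2:=2e_M/M+2\varepsilon_M$. The first inequality then gives

$$e_{2M}\le E_f(\gamma_M)+\gamma_M^2.\tag{3.2}$$

Take $M=2^k$ and $b_k=M^\beta e_M$. We have $\gamma_M\to0$ and $M^\beta\gamma_M\le\sqrt{2b_k+2}$. By (2.8) and monotonicity, $E_f(\varepsilon)=o(\varepsilon)$. Hence $b_{k+1}\le2\sqrt{2b_k+2}$ for large $k$, and $\{b_k\}$ is bounded.

Consequently $\gamma_M\le KM^{-\beta}$ for some constant $K$, and (3.2) yields

$$b_{k+1}\le2^{1+\beta k}E_f(K2^{-\beta k})+2K^22^{-\beta k}.$$

By (2.8), $\sum b_k^p<\infty$. Since $e_n$ is nonincreasing, a) follows.

b) The method moves in small steps, so the points of small slope must now form a continuous path. Below, $C$ denotes positive constants depending only on $N$ and $\beta$.

*The directions.* For $i\ge1$ let $h_i^2=1/(100\,i\log^2(i+2))$. Choose a maximal $h_i$-separated subset of the unit sphere, for the geodesic distance, containing a fixed pole. Join two of its points when their distance is at most $2h_i$. This graph is connected and its degrees are at most $C$. Going around a spanning tree gives a closed walk from the pole that visits each point at least once and at most $C$ times.

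Concatenating these walks gives a sequence $u_0,u_1,\dots$, whose indices are divided into consecutive rounds $P_i$ with $|P_i|\ge h_i^{1-N}/C$. For $k\in P_i$, the arc from $u_k$ to $u_{k+1}$ has length at most $2h_i$, and we put $\delta_k=h_i^2$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. For $k\in P_i$ define on the sphere

$$\chi_k(u)=\chi(\|u-u_k\|^2/h_i^2),\qquad\phi_k=\chi_k\Big/\sum_{j\in P_i}\chi_j .$$

The denominator lies between $1$ and $C$. Thus $\sum_{k\in P_i}\phi_k=1$, and $\phi_k\ge1/C$ on the arc from $u_k$ to $u_{k+1}$. The supports within a round have bounded overlap, so every sum of functions $\delta_k\phi_k$ over part of one round has $C^2$ norm at most $C$. We extend the $\phi_k$ to $\mathbb R^N$ as positively homogeneous functions of degree one.

*The function.* Let $t_k=\delta_k2^{-\beta k}$, so that $t_{k+1}\le2^{-\beta}t_k$. For $t\ge0$ set

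$$G(u,t)=(A+t)\|u\|+\sum_k\delta_k\phi_k(u)\min(t/t_k,1).$$

On the sphere, the series has $C^2$ norm at most $C$, uniformly in $t$. Indeed, the terms with $t_k\le t$ consist of part of one round and of complete rounds, and the complete rounds add up to a constant not exceeding $\sum h_i^2<\infty$. The other terms contribute at most $C\sum_{t_k>t}t/t_k\le C$.

We may therefore fix $A>0$ so large that $G(\cdot,t)$ is sublinear for all $t$. For $\|u\|=1$, the function $G(u,\cdot)$ is continuous, concave and increasing. Hence

$$f(x)=\min\{t\ge0:\langle u,x\rangle\le G(u,t)\text{ for all }u\}$$

is finite, convex and inf-compact, with $m=0$.

For $\|u\|=1$ and $t>0$, the point $X(u,t)=\nabla_uG(u,t)$ lies in $S(t)$ and satisfies $\langle u,X\rangle=G(u,t)$. Therefore $f(X)=t$. If $\theta$ is the left derivative of $G(u,\cdot)$ at $t$, then for every $y$

$$\langle u,y\rangle\le G(u,f(y))\le\langle u,X\rangle+\theta\,(f(y)-t),$$

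so $u/\theta\in\partial f(X)$. When $t\le t_k$ and $u$ is on the arc from $u_k$ to $u_{k+1}$, we have $\theta\ge2^{\beta k}/C$. Moreover, for $t\in[t_{k+1},t_k]$, the map $X$ is $C$-Lipschitz in $u$ and $(C/t_k)$-Lipschitz in $t$.

*The sequence.* Write $n=2^k(1+\tau)$ with $0\le\tau<1$. Let $x_n=X(u,t)$, where $u$ is at the fraction $\tau$ of the arc from $u_k$ to $u_{k+1}$ and $t=(1-\tau)t_k+\tau t_{k+1}$. Then there is $c_n\in\partial f(x_n)$ with $\|c_n\|\le Cn^{-\beta}$, and

$$\|x_{n+1}-x_n\|\le\frac Cn,\qquad f(x_n)-f(x_{n+1})\ge\frac{\delta_k}{Cn^{1+\beta}},\qquad\delta_k\ge h_{k+1}^2\ge\frac1{C(k+1)^3}.$$

Multiply $f$ by a small positive constant, so that $\|c_n\|\le n^{-\beta}$. By strong convexity,

$$\Phi_n(x_{n+1})-\min\Phi_n\le\tfrac12\|c_{n+1}+x_{n+1}-x_n\|^2 .$$

Since $\beta<1$, both conditions (3.1) hold for all $n$ from some $n_0$ on. They hold for every $n$ once $x_1,\dots,x_{n_0-1}$ are replaced by $x_{n_0}$.

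Finally, $n^\beta e_n\ge\delta_k/C$ when $n\ge n_0$ and $\tau\le1/2$. The conclusion follows because, for $s<p$,

$$\sum_k\delta_k^s\ge\frac1C\sum_i(h_i^2)^{1-(p-s)}=\infty .\qquad\square$$

### 3.2 Rates of descent methods

Fix $a>0$. We consider sequences such that, for each $n$, there are $y_n$ and $c_n\in\partial f(y_n)$ with

$$f(x_{n+1})\le\min\{f(y_n),\ f(x_n)-a\|c_n\|^2\}.\tag{3.3}$$

The exact proximal method satisfies (3.3) with $y_n=x_{n+1}$. If $\nabla f$ is $L$-Lipschitz, (3.3) holds with $y_n=x_n$ for the gradient method with step $1/L$, for exact line search, and for the proximal-gradient method of [1, section 3.2.1]. It remains true if each step is followed by any move that does not increase $f$.

The rate $e_n=o(1/n)$ is known for the proximal method (Güler [6]) and for gradient methods (Lee and Wright [8]). Siegel and Wojtowytsch [11] showed that gradient flows admit different rates in finite and in infinite dimension. For the class (3.3), each dimension has its own answer.

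**Theorem 3.2** Let $q=(N+1)/4$.

a) If $f$ is inf-compact, (3.3) holds and $D=\operatorname{diam}S(e_1)$, then

$$\Big(\sum_n\frac{(ne_n)^q}n\Big)^{1/q}\le C\Big(e_1+\frac{D^2}a\Big),$$

where $C$ is an absolute constant.

b) Let $\{\eta_n\}$ be positive and nonincreasing, with $\sum_n(n\eta_n)^q/n<\infty$. Then there are an inf-compact convex function $f$ on $\mathbb R^N$ with $1$-Lipschitz gradient and a sequence $\{x_n\}$ such that, for all $n$,

$$f(x_{n+1})\le f(x_n)-\|\nabla f(x_n)\|^2\qquad\text{and}\qquad e_n\ge\eta_n .$$

**Proof** a) We may suppose $e_1>0$. Put $\lambda_k=2^{-k}e_1$ and $\delta_k=\lambda_k/r_f(\lambda_k)$. The interval $(\lambda_{k+1},\lambda_k]$ contributes at least $\delta_k^p/2$ to $J_{r_f}(e_1)^p$. So $\|\delta\|_{\ell^p}\le34D$ by Proposition 2.1.

If $e_{n+1}>\lambda_{k+1}$, then (3.3) gives $e_n-e_{n+1}\ge a\,r_f(\lambda_{k+1})^2$. Hence at most $1+\delta_{k+1}^2/(a\lambda_{k+1})$ indices have $e_n\in(\lambda_{k+1},\lambda_k]$. Let $n_k$ be the number of indices with $e_n>\lambda_{k+1}$. Then

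$$\lambda_kn_k\le(k+1)2^{-k}e_1+\frac2a\sum_{j=0}^k2^{j-k}\delta_{j+1}^2 .$$

Convolution with $\{2^{-k}\}$ is bounded on $\ell^q$, uniformly for $q\ge1/2$. Since $2q=p$, we get $\|(\lambda_kn_k)\|_{\ell^q}\le C(e_1+D^2/a)$. To conclude, note that

$$q\sum_nn^{q-1}e_n^q\le\sum_k\lambda_k^q\sum_{n\le n_k}q\,n^{q-1}\le\sum_k(2\lambda_kn_k)^q$$

and that $q^{-1/q}\le4$.

b) The hypotheses imply $\eta_n=O(1/n)$. Set

$$s_n=2\eta_{\lceil n/2\rceil}/n,\qquad t_n=\sum_{j\ge n}s_j .$$

Then $s_n$ decreases, $t_n$ is finite, $t_n\ge s_n+\dots+s_{2n}\ge\eta_n$, and $\sum n^{p-1}s_n^{p/2}<\infty$.

Define $\rho=\sqrt{s_n}$ on $(t_{n+1},t_n]$ and $\rho=\sqrt{s_1}$ on $(t_1,\infty)$. This function is nondecreasing and left-continuous. For small $\varepsilon$, its generalized inverse is $E(\varepsilon)=\sum_{s_n\le\varepsilon^2}s_n$.

Let $\nu_j$ be the number of indices with $s_n>4^{-j}$. Then

$$\sum_j(2^{-j}\nu_j)^p\le p\sum_j2^{-jp}\sum_{n\le\nu_j}n^{p-1}\le2p\sum_nn^{p-1}s_n^{p/2}<\infty .$$

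For large $i$ we also have

$$2^iE(2^{-i})\le\sum_{j\ge i}2^{i-j}\,(2^{-j}\nu_{j+1}).$$

The right-hand side is in $\ell^p$, so the computation (2.9) shows that $J_\rho$ is finite.

Theorem 2.3 now gives a finite inf-compact convex function $h$ with minimum $0$, and pairs $c_n\in\partial h(y_n)$ with $h(y_n)=t_n$ and $\|c_n\|^2=s_n$. Let $f=h\,\square\,\frac12\|\cdot\|^2$ and $x_n=y_n+c_n$. Then $f$ is inf-compact, its minimum is $0$, and its gradient is $1$-Lipschitz. Moreover $\nabla f(x_n)=c_n$ and $f(x_n)=t_n+s_n/2\ge\eta_n$. Finally,

$$f(x_{n+1})=t_n-s_n+\tfrac12s_{n+1}\le f(x_n)-s_n .\qquad\square$$

**Corollary 3.3** The series $\sum e_n$ converges for every inf-compact $f$ on $\mathbb R^N$ and every sequence satisfying (3.3) if and only if $N\le3$.

**Proof** If $N\le3$, then $q\le1$. By Theorem 3.2 a) and the monotonicity of $e_n$, the sequence $ne_n$ is bounded. So $e_n=O\big((ne_n)^q/n\big)$, which is summable. If $N\ge4$, apply Theorem 3.2 b) with $\eta_n=1/(n\log(n+1))$. □

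**Remark** Theorem 3.2 b) proves optimality for the class (3.3) as a whole, and a particular method may be faster. For instance, the gradient method with step $1/L$ has $\sum e_n<\infty$ in every dimension. In the example of b), $f(x_{n+1})\le f(x_n-\nabla f(x_n))$ by convexity. Thus inserting moves that never increase $f$ between gradient steps can destroy this summability. For inf-compact $f$, this is possible precisely when $N\ge4$.

## REFERENCES

[1] A. Auslender and J.-P. Crouzeix, "Well behaved asymptotical convex functions", Annales de l'I.H.P., section C, S6 (1989) pp. 101-121.

[2] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity", Transactions of the American Mathematical Society 362 (2010) pp. 3319-3363.

[3] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization", Mathematical Programming 195 (2022) pp. 553-603.

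[4] E.M. Bronshtein and L.D. Ivanov, "The approximation of convex sets by polyhedra", Siberian Mathematical Journal 16 (1975) pp. 852-853.

[5] R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries", Journal of Approximation Theory 10 (1974) pp. 227-236.

[6] O. Güler, "On the convergence of the proximal point algorithm for convex minimization", SIAM Journal on Control and Optimization 29 (1991) pp. 403-419.

[7] G.K. Kamenev, "A class of adaptive algorithms for approximating convex bodies by polyhedra", Computational Mathematics and Mathematical Physics 32 (1992) pp. 114-127.

[8] C.-P. Lee and S.J. Wright, "First-order algorithms converge faster than O(1/k) on convex problems", Proceedings of the 36th International Conference on Machine Learning (2019).

[9] R. Mifflin, "Semismooth and semiconvex functions in constrained optimization", SIAM Journal on Control and Optimization 15 (1977) pp. 959-972.

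[10] R.T. Rockafellar, Convex Analysis, Princeton University Press (1970).

[11] J.W. Siegel and S. Wojtowytsch, "A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces", arXiv preprint (2023).
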